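# Counterfactual independence in cyclic Cluster-DAGs: the exact number of variables a cluster needs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Cluster-DAG (C-DAG) with cycles, the validity of a do-calculus rule depends on the sizes of the clusters, but Yvernes et al. (2025) showed that it is unchanged when large clusters are reduced to three variables. We determine how far this reduction extends to counterfactuals. We consider conditional independences between whole clusters in $k$ parallel worlds, each defined by an intervention on whole clusters, with no restriction on the domains of the variables. The least size to which clusters can always be reduced is $3$ for one world, $5$ for two worlds, and exactly $2k$ for $k\ge3$ worlds. The lower bounds use a single non-singleton cluster and no hidden confounding. Excluding singleton clusters, which makes sizes irrelevant to the do-calculus rules, does not remove the difficulty. When all clusters have the same size $n\ge2$, validity is decidable in polynomial time if $k\le n-2$ and is coNP-complete if $k\ge 2n+2$.

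## 1 Introduction

Questions about attribution, mediation and fairness compare what happens to the same unit under different interventions. They form the third rung of the causal ladder (Pearl, 2009), and answering them often relies on independences between variables of different hypothetical worlds. For a known causal diagram, such independences can be read from twin networks (Balke and Pearl, 1994), refined by merging the copies of a variable that must coincide (Shpitser and Pearl, 2008). The ancestral multi-world networks of Correa and Bareinboim (2025) give a sound and complete test, which licenses the independence rule of their counterfactual calculus.

Often the diagram is known only at the level of groups of variables. Anand et al. (2023) introduced C-DAGs for this situation and treated all three rungs, assuming that the graph on clusters is acyclic. When this graph has cycles, the sizes of the clusters carry information, because a small cluster may have no room for the paths that a dependence requires. Two results limit the role of sizes on the first two rungs. Yvernes et al. (2025), improving a bound of four (Yvernes, 2025), prove that three variables per cluster decide every do-calculus rule, and that two do not. Ferreira and Assaad (2025) prove that, if no singleton cluster lies on a cycle, the rules can be checked by d-separation in the cluster graph itself. To our knowledge, neither question has been studied for counterfactuals.

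We show that both results fail on the third rung, and we find what replaces them. The reason for the failure is that conditioning on a variable in one world also conditions on it in another, unless a difference between the two interventions reaches it. A cluster therefore needs some variables to carry dependence and others to carry differences between worlds.

Our contributions, for cluster-level statements and unrestricted domains, are the following.

1. For statements on $k$ worlds, clusters can be reduced to $N(k)$ variables, where
$$N(1)=3,\qquad N(2)=5,\qquad N(k)=2k\quad(k\ge3).$$
2. This bound is attained for every $k$. Three variables are already too few for a statement involving only the factual world and one intervention.
3. A polynomial-time test on the cluster graph is sound for all sizes, and complete when every cluster has at least $k+2$ variables.
4. For every $n\ge2$, validity is coNP-complete for $2n+2$ worlds and clusters of size exactly $n$. Moreover, some such statement is valid at size $n$ and invalid at size $n+1$.

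Section 2 fixes the setting and Section 3 gives the graphical criterion that we use. Section 4 determines the exact reduction, and Section 5 treats C-DAGs without singleton clusters. Sections 6 and 7 discuss the results and conclude. Proofs are in the Technical Appendices.

## 2 Preliminaries

Lowercase letters denote micro-variables and uppercase letters denote clusters. The cluster of $v$ is $V$, and its size is $\#V$. We identify a singleton cluster with its variable.

**Cluster-DAGs.** A mixed graph has directed and bidirected edges. It is an ADMG if it has no directed cycle. A C-DAG $\mathcal G^C$ is a mixed graph on clusters of given finite sizes, possibly with cycles and self-loops. An ADMG on the micro-variables is *compatible* with $\mathcal G^C$ if replacing each variable by its cluster yields exactly the edges of $\mathcal G^C$. We assume that a compatible ADMG exists. The C-DAG $\mathcal G^C_{\le N}$ has the same edges, with each size $\#V$ replaced by $\min(\#V,N)$.

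**Structural Causal Models.** In an SCM on an ADMG, each variable is a measurable function of its parents and of exogenous variables. The exogenous variables are mutually independent, and one of them may feed two variables only if these are joined by a bidirected edge. A function may ignore some arguments. Domains are arbitrary standard Borel spaces.

**Counterfactuals.** A *world* assigns symbols to some clusters, on which it is said to *intervene*. The other clusters, and their variables, are *free* in that world. A symbol stands for a value of the cluster, as $w$ does in $\mathrm{do}(w)$. Given worlds $1,\dots,k$, a pair $(V,i)$ with $V$ free in world $i$ denotes the vector of variables of $V$ under intervention $i$. All worlds share the exogenous variables.

**Definition 1 (Statement).** A *$k$-world statement* consists of $k$ worlds and an expression $\mathcal X\perp\!\!\!\perp\mathcal Y\mid\mathcal Z$, where $\mathcal X,\mathcal Y,\mathcal Z$ are disjoint sets of pairs $(V,i)$. It *holds* in an SCM if the independence is true whatever values replace the symbols. It is *valid* in $\mathcal G^C$ if it holds in every SCM on every compatible ADMG.

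One-world statements are those that license rule R1 of Yvernes et al. (2025).

## 3 A Criterion for Counterfactual Independence

### 3.1 Linkages

Fix a statement and a mixed graph whose vertices are assigned to clusters. Two worlds *disagree* on a cluster, and on its vertices, if exactly one of them intervenes on it or if they assign it different symbols.

**Definition 2 (Open copies).** A vertex $v$ *splits* worlds $i$ and $j$ if there is a directed path $u_0\to\dots\to u_r=v$, with $r\ge0$, such that the worlds disagree on $u_0$ and $u_1,\dots,u_r$ are free in both. Otherwise we write $i\sim_v j$.

A *copy* is a pair $(v,i)$ with $v$ free in world $i$. It is *closed* if $i\sim_v j$ for some $(V,j)\in\mathcal Z$, and *open* otherwise.

**Definition 3 (Linkage).** A copy $(v,i)$ is a *$\mathcal Z$-terminal* if $(V,i)\in\mathcal Z$. It is an *$\mathcal X$-terminal* if it is open and $(V,i)\in\mathcal X$, and likewise for $\mathcal Y$.

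- The *support* $S(t)$ of a terminal $t=(v,i)$ is the set of vertices having a directed path to $v$ on which every vertex other than $v$ has an open copy in world $i$. In particular, $v\in S(t)$.
- Two terminals are *linked* if their supports intersect or are joined by a bidirected edge.
- A *linkage* is a sequence of terminals $t_0,\dots,t_L$ from an $\mathcal X$-terminal to a $\mathcal Y$-terminal in which consecutive terminals are linked.

In a shortest linkage, the interior terminals are $\mathcal Z$-terminals and non-consecutive supports are disjoint. Linkages play the role that structures of interest play in Yvernes et al. (2025). Their existence can be tested in polynomial time by graph searches.

**Proposition 1.** *A statement holds in every SCM on an ADMG if and only if the ADMG has no linkage.*

This is a reformulation of the criterion of Correa and Bareinboim (2025). We claim no novelty for it, and include a proof of the form that we need.

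### 3.2 Schedules

**Definition 4 (Schedule).** A *schedule* is a finite, linearly ordered set of variables, with at least one in each cluster. Its graph has $u\to v$ whenever $u<v$ and $U\to V$ is in $\mathcal G^C$. It has $u\leftrightarrow v$ whenever $u\ne v$ and $U\leftrightarrow V$ is in $\mathcal G^C$. The schedule is *admissible* if every edge of $\mathcal G^C$ arises from an edge of this graph.

**Proposition 2.** *A statement is invalid in $\mathcal G^C$ if and only if some admissible schedule with at most $\#V$ variables in each cluster $V$ has a linkage.*

In particular, an invalid statement remains invalid when clusters grow.

## 4 The Exact Reduction of Large Clusters

**Theorem 1 (Infinity is at most $N(k)$).** *A $k$-world statement is valid in $\mathcal G^C$ if and only if it is valid in $\mathcal G^C_{\le N(k)}$.*

Along a schedule, the variables of a cluster induce finer and finer partitions $\sim_v$ of the worlds. We keep the first variable inducing each partition, which takes at most $k$ variables. We also keep the last variable of the cluster, and one variable per world to carry dependence. This gives $2k+1$.

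Two savings are possible. If the cluster is conditioned on in some world, its last variable serves for that world, which gives $2k$. If it is never conditioned on, two variables carry all the dependence, which gives $k+3$. Thus
$$N(k)=\max\bigl(2k,\ \min(2k+1,\ k+3)\bigr).$$
No further saving is possible.

**Theorem 2 (Infinity is at least $N(k)$).** *For every $k\ge1$ there are a $k$-world statement and a C-DAG, without bidirected edges or self-loops and with a single non-singleton cluster $V$, such that the statement is valid when $2\le\#V<N(k)$ and invalid when $\#V\ge N(k)$.*

A directed cycle through $V$ and all the singletons fixes the order of the singletons. It also forces one variable of $V$ before them and one after them, a device already present in Example 4 of Yvernes et al. (2025). The statement is designed to fail exactly when $N(k)-2$ disjoint intervals of this order each contain a variable of $V$. For singletons $a<b$, we write $V(a,b)$ for the set of variables of $V$ lying between them.

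**Example 1 (Three is too few for a twin network).** Take singletons $s,x,m,a,y,m',b$, a cluster $V$, and the edges
$$V\to s\to x\to m\to a\to y\to m'\to b\to V,\qquad x\to V\to a,\qquad y\to V\to b.$$
World $0$ is factual and world $1$ intervenes on $x$ only. Let $\mathcal X=\{(x,0)\}$ and $\mathcal Y=\{(y,1)\}$. Let $\mathcal Z$ contain $(b,1)$, and $s,m,a,m'$ in both worlds.

The only support that can meet both $\{x,m\}$ and its complement is that of $(a,0)$. It contains $x$ exactly when $V(x,a)\neq\emptyset$. The only support that can meet both $\{y,m'\}$ and its complement is that of $(b,1)$. It contains $y$ exactly when $V(y,b)\ne\emptyset$. Both supports contain the first variable of $V$. Admissibility also requires a variable of $V$ before $s$ and one after $b$. Hence the statement is valid for $\#V=3$ and invalid for $\#V=4$.

## 5 Computational Efficiency without Singleton Clusters

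The preceding examples rely on singletons, as any size-dependent example for the do-calculus rules must. We now exclude them. Definitions 2 and 3 do not require acyclicity, so they apply to $\mathcal G^C$ itself, with one vertex per cluster.

**Theorem 3 (Large clusters).** *Consider a $k$-world statement.*

1. *If $\mathcal G^C$ has no linkage, the statement is valid, whatever the sizes.*
2. *If $\mathcal G^C$ has a linkage and every cluster has at least $k+2$ variables, the statement is invalid.*

*In particular, validity is decidable in polynomial time when all sizes are at least $k+2$.*

The size requirement is optimal up to a factor of about two. Unless $\mathrm P=\mathrm{NP}$, the same holds for any polynomial-time test.

**Theorem 4 (No fixed size is large).** *Fix $n\ge2$ and $k\ge2n+2$, and consider $k$-world statements on C-DAGs without bidirected edges or self-loops.*

1. *Some statement is valid when all clusters have size $n$ and invalid when all have size $n+1$.*
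2. *Deciding validity when all clusters have size $n$ is coNP-complete.*

The proof sends $n+1$ differences between worlds through the same clusters, in $n+1$ conflicting orders. Clusters of size $n$ can carry any $n$ of them, but not all.

## 6 Discussion

**Recovering the interventional bound.** For $k=1$, Theorems 1 and 2 give the bound of three of Yvernes et al. (2025) for rule R1, together with its tightness.

**Unknown size of clusters.** On the first two rungs, it is sound to treat a cluster of unknown size as having three variables. By Example 1, this is unsound on the third. For $k$-world statements, Theorem 1 and Proposition 2 show that $N(k)$ is a sound default, and Theorem 2 shows that no smaller default is sound. If no size is known, the test of Theorem 3 recognizes exactly the statements that are valid for all sizes.

**Scope.** Our statements are independences between whole random vectors, with unrestricted domains. Further independences can hold for prescribed small domains or for particular values of the conditioning variables. We do not treat these, nor nested counterfactuals or interventions on part of a cluster. Requiring positive distributions changes nothing: our counterexamples have finite domains, so their dependences survive a small amount of added noise.

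## 7 Conclusion

We have found the exact size to which the clusters of a cyclic C-DAG can be reduced while preserving cluster-level counterfactual independences over unrestricted domains. It equals $3,5,6,8,10,\dots$ for $1,2,3,4,5,\dots$ worlds. For clusters of a common size $n\ge2$, the problem passes from polynomial time to coNP-completeness as the number of worlds grows from $n-2$ to $2n+2$. The exact location of this transition remains open.

## A Technical Appendices

### A.1 Proofs of Propositions 1 and 2

In an ADMG, Definition 2 gives the following recursion.

**(R)** If $v$ is free in worlds $i$ and $j$, then $i\sim_v j$ if and only if $i\sim_p j$ for every parent $p$ of $v$. Otherwise, $i\sim_v j$ if and only if both worlds assign the same symbol to $V$.

By induction, $\sim_v$ is an equivalence relation and $v$ takes the same value in equivalent worlds. We write $[v,i]$ for the class of copies $(v,j)$ with $j\sim_v i$. The copies in a class are all open or all closed.

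**Proof of Proposition 1.**

*Suppose that there is no linkage.* Fix an SCM and values for the symbols. Let $H$ be the DAG whose nodes are the exogenous variables and the classes. The parents of $[v,i]$ are the exogenous inputs of $v$ and the classes $[p,i]$, for the parents $p$ of $v$ that are free in world $i$. By (R), this is well defined and each class is a function of its parents. The joint law therefore satisfies the local Markov property for $H$.

Let $X_H$, $Y_H$ and $Z_H$ be the sets of classes of $\mathcal X$-, $\mathcal Y$- and $\mathcal Z$-terminals. Then $Z_H$ is the set of all closed classes. Closed components of $\mathcal X$ and $\mathcal Y$ equal components of $\mathcal Z$, so it suffices to prove $X_H\perp\!\!\!\perp Y_H\mid Z_H$. By Lauritzen et al. (1990), the local Markov property implies this independence whenever $Z_H$ separates $X_H$ from $Y_H$ in the moral graph of the ancestors of $X_H\cup Y_H\cup Z_H$.

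Colour a terminal red if it can be reached from an $\mathcal X$-terminal by links, and blue otherwise. All $\mathcal Y$-terminals are blue. Give each variable in a support the colour of that terminal. Pass the colour of a variable to its classes and its exogenous inputs. The definition of links makes this colouring consistent.

Take a class that is an ancestor of $X_H\cup Y_H\cup Z_H$, and follow a directed path from it to the first class in this union. That class contains a terminal $t=(w,j)$. Going backwards, every class on the path has the form $[u,j]$, and all but the last are open. Hence the variables of the initial class and of its open parents lie in $S(t)$. So a class and its parents, after removal of $Z_H$, have a single colour. No edge of the moral graph outside $Z_H$ joins red to blue, which proves the separation.

*Suppose that $t_0,\dots,t_L$ is a shortest linkage.* We build an SCM in which each value consists of a label and a message. A symbol $s$ sets each variable of its cluster to the atomic label $s$, with an empty message. The label of a free variable is the tuple of its parents' labels, and tuples differ from atoms. By (R), labels are deterministic, and $v$ has the same label in worlds $i$ and $j$ exactly when $i\sim_v j$. We may therefore specify messages class by class, completing the functions arbitrarily on inputs that never occur.

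We use the usual parity construction. For $1\le\ell\le L$, take an independent uniform bit $\beta_\ell$. Feed it to a common variable of $S(t_{\ell-1})$ and $S(t_\ell)$, or to the two ends of a bidirected edge joining them. A class *knows* the bits fed to its variable and the bits listed by its open parents.

- The message of an open class lists the bits that it knows.
- The message of a closed class lists $\beta_\ell\oplus\beta_{\ell+1}$ for each interior terminal $t_\ell$ in the class.

By the definition of supports, each $t_\ell$ knows the bits of its links, so these messages can be computed. Now $\mathcal Z$ carries exactly the $L-1$ parities, $\mathcal X$ determines $\beta_1$, and $\mathcal Y$ determines $\beta_L$. Given the parities, $\beta_1$ and $\beta_L$ are uniform and determine each other. The independence fails. ∎

**Proof of Proposition 2.** Suppose that the statement fails in an SCM on a compatible ADMG. A topological order is an admissible schedule whose graph contains this ADMG. The SCM is also an SCM on the larger graph, which has a linkage by Proposition 1.

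Conversely, an admissible schedule with a linkage gives an SCM in which the statement fails. Adding isolated constant variables brings each cluster to its prescribed size, and the resulting ADMG is compatible. ∎

### A.2 Proof of Theorem 1

We use the following property of schedules. It is the counterpart of the arrow-moving propositions of Yvernes et al. (2025).

**(M)** If $u<v$ lie in the same cluster, every parent of $u$ is a parent of $v$, and every child of $v$ is a child of $u$.

By (R) and (M), $\sim_v$ then refines $\sim_u$. In particular, if $(u,i)$ is open, so is $(v,i)$.

Call a variable a *leader* if it is the first in its cluster to induce its partition of the worlds. A strictly refining sequence of partitions of $k$ elements has at most $k$ terms, so a cluster has at most $k$ leaders. Let $\lambda(v)\le v$ be the leader of $V$ with the same partition as $v$. The *core* of a schedule consists of all leaders and the last variable of each cluster.

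**Lemma 1.** *Restricting an admissible schedule to a set containing its core preserves admissibility. It also preserves the partitions, open copies and terminals of the retained variables, and hence the core.*

*Proof.* Admissibility depends only on the first and last variables of the clusters, which are retained. If $p$ is a parent of $v$, then $\lambda(p)$ is a retained parent of $v$ with the same partition. By (R) and induction along the schedule, partitions are unchanged. They determine the open copies and the terminals. ∎

Call a copy $(v,i)$ *useful* if $v$ lies in the support of a terminal of world $i$. Equivalently, $(v,i)$ is a terminal, or it is open and $(c,i)$ is useful for some child $c$ of $v$. Let $r(V,i)$ be the last variable of $V$ that is useful in world $i$, if there is one.

**Lemma 2 (One variable per world).** *If an admissible schedule has a linkage, so does its restriction to the set $K$ formed by the core and all the $r(V,i)$.*

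*Proof.* Define an undirected graph $\Gamma$. Its vertices are the variables lying in some support and two extra vertices $\hat x,\hat y$. It has three kinds of edges:

- (a) $\{p,v\}$, when $p\to v$ and, for some $i$, $(p,i)$ is open and $(v,i)$ is useful;
- (b) $\{u,v\}$, when $u\leftrightarrow v$;
- (c) $\{\hat x,v\}$, when a copy of $v$ is an $\mathcal X$-terminal, and likewise for $\hat y$.

Every support is connected by edges of kind (a), and every such edge lies within one support. Hence a linkage exists if and only if $\hat x$ and $\hat y$ are connected in $\Gamma$. Let $\Gamma_K$ be the corresponding graph for the restricted schedule.

*Step 1: useful copies of retained variables stay useful.* We argue backwards along the schedule. Terminals are preserved by Lemma 1. A useful non-terminal $(v,i)$ is open and has a child $c$ that is useful in world $i$. Then $r(C,i)\ge c$ is a retained child of $v$, and it stays useful by induction.

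*Step 2: rounding up preserves usefulness.* Let $\varphi(v)$ be the first retained variable of $V$ at or after $v$. Suppose that $(v,i)$ is useful, so that $v\le\varphi(v)\le r(V,i)$. If $(v,i)$ is a terminal, then $(\varphi(v),i)$ is a terminal of the same kind. Otherwise $(v,i)$ is open and $(V,i)\notin\mathcal X\cup\mathcal Y\cup\mathcal Z$. Then $(\varphi(v),i)$ is open, and by (M) it inherits a useful child from $r(V,i)$. In both cases $(\varphi(v),i)$ is useful.

*Step 3: $\varphi$ maps adjacent vertices of $\Gamma$ to connected vertices of $\Gamma_K$.* Here $\varphi$ fixes $\hat x$ and $\hat y$. An edge of kind (b) maps to an edge of kind (b) or to a single vertex. An edge of kind (c) maps to an edge of kind (c).

Consider an edge $\{p,v\}$ of kind (a), witnessed by world $i$. The copy $(\lambda(p),i)$ is open, and $\lambda(p)\le p<v\le\varphi(v)$. By Steps 1 and 2, $\lambda(p)$ is adjacent to $\varphi(v)$ in $\Gamma_K$.

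It remains to connect $\lambda(p)$ to $\varphi(p)$. Since $(p,i)$ is open and useful, $(\varphi(p),i)$ is open and useful in the restricted schedule. If it is a terminal, then $(\lambda(p),i)$ is a terminal of the same kind, and the two variables have the common neighbour $\hat x$ or $\hat y$. Otherwise it has a useful retained child, which by (M) is a common neighbour.

Thus $\hat x$ and $\hat y$ are connected in $\Gamma_K$. ∎

**Lemma 3 (Clusters that are never conditioned on).** *Suppose that an admissible schedule has a linkage and that $V$ occurs in no pair of $\mathcal Z$. Then a linkage remains after deleting all but at most two suitably chosen non-core variables of $V$.*

*Proof.* Every copy of a variable of $V$ is open. Let $f$ be the first variable of $V$. If a support meets $V$ and the variable of its terminal is outside $V$, then the support contains $f$, by (M).

Take a shortest linkage. Suppose that several of its supports meet $V$, and let $a<b$ be the first and last such indices. If the variable of $t_a$ is in $V$, then $t_a$ is not a $\mathcal Z$-terminal, so $a=0$. In that case, replace $t_0$ by the copy of $f$ in the same world, which is also an $\mathcal X$-terminal. Treat $t_b$ in the same way. Both supports now contain $f$, so we can drop the terminals between them.

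We thus have a linkage in which at most two supports meet $V$. If there are two, they are consecutive and both contain $f$. For each support $S$ meeting $V$, keep the last variable $v_S$ of $S\cap V$. Delete the other non-core variables of $V$.

By Lemma 1, the supports avoiding $V$ are unchanged. Consider a support $S$ meeting $V$. Its terminal survives, since its variable is the last of $S$. A path witnessing $v_S\in S$ does not meet $V$ again, so $v_S$ stays in the support. A witnessing path that starts outside $V$ and enters $V$ can be redirected, at its first entry, to $v_S$, by (M). So $S\setminus V$ stays in the support.

A link from $S$ to a support avoiding $V$ uses a common variable outside $V$ or a bidirected edge. If that edge has an end in $V$, this end can be moved to $v_S$. Such links therefore survive. Finally, if two supports meet $V$, both still contain $f$, by the first paragraph or because the terminal is a copy of $f$. ∎

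**Proof of Theorem 1.** By Proposition 2, a statement that is invalid in $\mathcal G^C_{\le N(k)}$ is invalid in $\mathcal G^C$.

Conversely, take an admissible schedule with a linkage and at most $\#V$ variables in each cluster $V$. After Lemma 2, each cluster has at most $2k+1$ variables. If $(V,i)\in\mathcal Z$, then $r(V,i)$ is the last variable of $V$, so $V$ has at most $2k$ variables. Apply Lemma 3 in turn to each cluster not occurring in $\mathcal Z$, which leaves it at most $\min(2k+1,k+3)$ variables. The final schedule is admissible by Lemma 1, and has at most $\min(\#V,N(k))$ variables in each $V$. Proposition 2 concludes the proof. ∎

### A.3 Proof of Theorem 2

Each construction has a cluster $V$, free in all worlds, and an ordered list of singletons $a_1,\dots,a_m$. We add singletons $s_0,\dots,s_m$, to which every world assigns the symbol $0$, and the cycle
$$V\to s_0\to a_1\to s_1\to\dots\to a_m\to s_m\to V.$$
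The $s_j$ have no copies and split no worlds, so they only constrain the order. All other edges will join $V$ to a listed singleton or go forward in the list. A schedule is therefore admissible exactly when the singletons appear in the order of this cycle, with a variable of $V$ before $s_0$ and another after $s_m$.

By Proposition 2, it suffices to give $N(k)-2$ disjoint intervals between listed singletons such that an admissible schedule has a linkage exactly when each interval contains a variable of $V$. Unless stated otherwise, a cluster that is not free receives the symbol $0$. There are no bidirected edges, so all links are intersections.

**Case $k=1$.** Take the list $p,c$, both free, with edges $p\to V\to c$. Let $\mathcal X=\{(p,1)\}$, $\mathcal Y=\{(c,1)\}$ and $\mathcal Z=\emptyset$. The support of $(p,1)$ is $\{p\}$. That of $(c,1)$ contains $p$ exactly when $V(p,c)\neq\emptyset$.

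**Case $k=2$.** Take the list $d,h,e,p_1,c_1,p_2,c_2$, with edges
$$d\to V\to h\to e\to p_1,\qquad p_1\to V\to c_1,\qquad p_2\to V\to c_2.$$
World $i\in\{1,2\}$ leaves $V,h,e,p_i,c_i$ free and assigns the symbol $i$ to $d$. Let
$$\mathcal X=\{(e,1)\},\quad \mathcal Y=\{(p_2,2)\},\quad \mathcal Z=\{(h,1),(h,2),(e,2),(c_1,1),(c_2,2)\}.$$

The worlds disagree only on $d,p_1,p_2$, and only $d$ precedes $e$. Hence $(e,1)$ is open, and an $\mathcal X$-terminal exists, exactly when $V(d,h)\ne\emptyset$. Assume this.

Since $h$ is closed in both worlds, the terminals $(e,1)$ and $(e,2)$ have support $\{e\}$. The only other support that can contain $e$ is that of $(c_1,1)$, and it does so exactly when $V(p_1,c_1)\neq\emptyset$. The terminal $(p_2,2)$ has support $\{p_2\}$. The only other support that can contain $p_2$ is that of $(c_2,2)$, and it does so exactly when $V(p_2,c_2)\ne\emptyset$. The supports of $(c_1,1)$ and $(c_2,2)$ share the first variable of $V$. So a linkage exists exactly when the three intervals are nonempty.

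**Case $k\ge3$.** Number the worlds $0,\dots,k-1$. Take the list
$$d_1,e_1,p_1,c_1,\quad d_2,e_2,p_2,c_2,\quad\dots,\quad d_{k-1},e_{k-1},p_{k-1},c_{k-1},\quad p_k .$$
For $1\le i\le k-1$, add the edges
$$d_i\to V\to e_i,\qquad p_i\to V\to c_i,\qquad e_i\to p_{i+1}.$$
World $0$ leaves $V$ and all the $e_i$ free. World $i\ge1$ leaves $V,e_i,p_i,c_i,p_{i+1}$ free and assigns the symbol $1$ to $d_i$. Let $\mathcal X=\{(p_1,1)\}$, $\mathcal Y=\{(p_k,k-1)\}$ and
$$\mathcal Z=\{(V,0)\}\cup\{(e_i,0),(c_i,i):1\le i\le k-1\}\cup\{(p_{i+1},i):1\le i\le k-2\}.$$

We first determine the open copies that matter, for $1\le i\le k-1$.

- No parent cluster of $V$ is free in world $0$. Among these clusters, $d_i$ is the earliest on which worlds $0$ and $i$ disagree. So, for $v\in V$, the copy $(v,i)$ is open exactly when $v>d_i$.
- By (R), $(e_i,i)$ is then open exactly when $V(d_i,e_i)\neq\emptyset$.
- The copy $(p_i,i)$ is open. Indeed, $p_1$ does not occur in $\mathcal Z$, and for $i\ge2$ worlds $i-1$ and $i$ disagree on the parent $e_{i-1}$ of $p_i$. The copy $(p_k,k-1)$ is open because $p_k$ does not occur in $\mathcal Z$.

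The terminal $(p_1,1)$ and the terminals of world $0$ have one-element supports. The remaining terminals are $(c_i,i)$ and $(p_{i+1},i)$, with respective supports
$$A_i=\{c_i\}\cup V(d_i,c_i)\cup\{p_i\ \text{ if }V(p_i,c_i)\ne\emptyset\},$$
$$B_i=\{p_{i+1}\}\cup V(d_i,e_i)\cup\{e_i\ \text{ if }V(d_i,e_i)\ne\emptyset\}.$$

An interior terminal with a one-element support can be dropped from a linkage. Moreover, in the sequence
$$\{p_1\},\ A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ A_{k-1},\ B_{k-1},$$
only consecutive sets can intersect. So a linkage exists exactly when all consecutive sets intersect. The set $A_i$ meets its predecessor exactly when $V(p_i,c_i)\neq\emptyset$, and meets $B_i$ exactly when $V(d_i,e_i)\ne\emptyset$. These are $2k-2$ disjoint intervals. ∎

### A.4 Proof of Theorem 3

**Part 1.** A directed path in a compatible ADMG projects to a directed walk in $\mathcal G^C$, which can be shortened to a path. Hence, if $v$ splits two worlds, so does $V$. It follows that open copies project to open copies, terminals to terminals of the same kind, and supports into supports. A linkage thus projects to a linkage, and Proposition 1 applies.

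**Part 2.** We build an admissible schedule with a linkage and at most $k+2$ variables per cluster. Proposition 2 then concludes the proof.

*Splitting the worlds.* List one variable of each cluster. Then, as long as possible, append a variable whose partition differs from that of the latest variable of its cluster. Partitions only refine, so this stops with at most $k$ variables per cluster. Let $b_V$ be the latest variable of $V$ at that point.

The partition of an appended variable depends only on its cluster and on the partitions of the latest variables of the parent clusters. By induction, any variable of $V$ appended later has the same partition as $b_V$. If $V$ splits $i$ and $j$ in $\mathcal G^C$, appending variables along a witnessing path would give a variable of $V$ that splits them. So $b_V$ splits them. The converse holds by projection. Therefore, for every $v\ge b_V$ in $V$, the copy $(v,i)$ is open exactly when $(V,i)$ is open in $\mathcal G^C$.

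*Lifting the supports.* Take a shortest linkage of $\mathcal G^C$, with terminals $(V_a,i_a)$ and supports $S_a$. Call $V_a$ the *tip* of $S_a$. Each cluster lies in at most two supports.

For each $a$, form a block with one new variable for each cluster of $S_a$. Order it by decreasing length of a shortest path witnessing membership in $S_a$, so that it ends with a variable $v_a$ of $V_a$. When the block is appended, $(v_a,i_a)$ is a terminal of the same kind as $(V_a,i_a)$, and its support contains the block. By (M), for $U\in S_a\setminus\{V_a\}$ this support also contains every variable of $U$ from $b_U$ up to the block.

*Lifting the links.* A bidirected edge between disjoint consecutive supports lifts to their blocks. For each other consecutive pair, choose a common cluster $U$.

- If $U$ is the tip of neither support, both lifted supports contain $b_U$.
- If $U$ is the tip of exactly one, place that block before the other. Its last variable then lies in both lifted supports.
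- If $U$ is the tip of both, replace the last variables of the two blocks by a single variable, placed after all blocks. This affects no other chosen common cluster, since $U$ lies in no third support.

The precedence constraints concern only consecutive blocks, with at most one constraint per pair. They orient edges of a path, so they can all be met. Append the blocks accordingly, and then one variable of each cluster lying in no support.

The schedule has a linkage and at most $k+2$ variables per cluster. Every cluster has a variable in the initial list and another after that list, so the schedule is admissible. ∎

### A.5 Proof of Theorem 4

Let $q=n+1$ and $\Sigma=\{1,\dots,q\}^q$. For $1\le r\le q$, let $w_r$ be the word that lists $\Sigma$ in lexicographic order, with the order on coordinate $r$ reversed. Such orders are a known source of permutations with short common subsequences (Beame et al., 2009).

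**Lemma 4.** *No word in which each letter of $\Sigma$ occurs at most $q-1$ times contains all of $w_1,\dots,w_q$ as subsequences.*

*Proof.* Otherwise, fix an embedding of each $w_r$. For $r<s$, let $\Sigma_{rs}$ be the set of letters that the embeddings of $w_r$ and $w_s$ send to the same position. By the pigeonhole principle, these sets cover $\Sigma$.

The words $w_r$ and $w_s$ order $\Sigma_{rs}$ in the same way. They order two letters oppositely if these first differ at coordinate $r$ or $s$. So, within $\Sigma_{rs}$, each of these two coordinates is determined by the preceding ones, and $|\Sigma_{rs}|\le q^{q-2}$. This gives $q^q\le\binom q2q^{q-2}$, a contradiction. ∎

**Membership in coNP.** By Proposition 2, an admissible schedule with a linkage certifies invalidity. It has polynomial size and can be checked in polynomial time.

**The construction.** Let $\Phi$ be a CNF formula. We use $2q=2n+2$ worlds, named $r$ and $r'$ for $1\le r\le q$. For larger $k$, add unused worlds. Put $L=q^q$.

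For each Boolean variable $\xi$, create one *letter cluster* for each element of $\Sigma$. For each $r$, create the *track* $(\xi,r)$:
$$R_0\to A_1\to R_1\to A_2\to\dots\to A_L\to R_L .$$
Here $A_1,\dots,A_L$ are the letter clusters of $\xi$ in the order $w_r$, and the *relays* $R_0,\dots,R_L$ are new clusters belonging to this track only.

Next, define sets of tracks $Q_1,\dots,Q_g$. There is one set for each clause, in which the literal $\xi$ is represented by $(\xi,1)$ and $\neg\xi$ by $(\xi,2)$. There is also a set $\{(\xi,r)\}$ for each $\xi$ and each $r\ge3$.

Create clusters $C_0,\dots,C_g$. For each $j$ and each track $\tau\in Q_j$, create a cluster $E_{j,\tau}$. Its parent is the last relay of $\tau$, and its children are $C_{j-1}$ and $C_j$.

The letter clusters and the $C_j$ are free in all worlds. For $\tau=(\xi,r)$, the relays $R_1,\dots,R_L$ of $\tau$ and the clusters $E_{j,\tau}$ are free exactly in worlds $r$ and $r'$. The relay $R_0$ of $\tau$ is never free and receives the symbol $1$ in world $r$. All other symbols are $0$.

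Let $\mathcal X$ contain $C_0$ in all worlds and $\mathcal Y$ contain $C_g$ in all worlds. Let $\mathcal Z$ contain all other free pairs, except the pairs $(E_{j,(\xi,r)},r)$. For fixed $n$, the construction takes polynomial time.

**Open copies.** Let $\tau=(\xi,r)$ and $e\in E_{j,\tau}$. The copy $(e,r)$ is open exactly when $e$ splits $r$ and $r'$. These worlds disagree only on the first relays of the tracks with index $r$, and the relays of all other tracks are free in neither. Tracing parents back from $e$, we see that $(e,r)$ is open exactly when a directed path runs along the whole track $\tau$ and then to $e$. In that case, $w_r$ is a subsequence of the word formed by the letter variables of $\xi$ in the schedule.

**Linkages.** These copies $(e,r)$ are the only open copies whose variables have children. So a support with several elements consists of one variable of some $C_j$ and some variables of its parent clusters.

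Call $j$ *served* if some $E_{j,\tau}$ has a variable with an open copy. If $j$ is not served, no support meets both the union of the clusters $C_h$ and $E_{h,\tau}$ with $h<j$ and its complement. Then there is no linkage.

Conversely, suppose that each $j$ is served, in some world $r_j$, and that variables $c_j\in C_j$ come last in the schedule. Then
$$(c_0,r_1),\ (c_1,r_1),\ (c_1,r_2),\ (c_2,r_2),\ \dots,\ (c_g,r_g)$$
is a linkage.

**If the statement is invalid at size $n$, then $\Phi$ is satisfiable.** Take a schedule given by Proposition 2. Every $j$ is served. So, for each $\xi$, its word contains $w_3,\dots,w_q$, and by Lemma 4 it does not contain both $w_1$ and $w_2$. Set $\xi$ to true exactly when its word contains $w_1$. Each clause is served by the track of one of its literals, and that literal is true.

**If $\Phi$ is satisfiable, then the statement is invalid at size $n$.** Fix a satisfying assignment. For each $\xi$, select the track of its true literal and the tracks with $r\ge3$, which makes $n$ tracks. Form a schedule by listing:

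1. one variable of each relay of each unselected track;
2. for each selected track in turn, one new variable of each of its clusters, in the order of the track;
3. a second variable of each relay of each unselected track;
4. one variable of each $E_{j,\tau}$, and then one of each $C_j$.

The edges of selected tracks arise in step 2. Those of unselected tracks arise because their relays occur both before and after all letter variables. The remaining edges arise from step 4. So the schedule is admissible. Each letter cluster has $n$ variables, and every other cluster has at most $2\le n$. Every $j$ is served, so there is a linkage. By Proposition 2, the statement is invalid. This proves Part 2.

**Part 1.** Take $\Phi$ unsatisfiable, so that the statement is valid at size $n$. At size $n+1=q$, the schedule above can select all tracks. Every $j$ is then served, and the statement is invalid. ∎
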